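# The Price of Partial Information in Interventions on Default Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Xu (2017), a regulator fights a default cascade on a directed configuration model and learns a link only when a loss travels along it. A default costs $1$ and an intervention costs $K$. We ask how much the regulator would save by knowing the whole network in advance. For arbitrary equity levels and uniformly integrable degrees, the optimal expected cost on $n$ banks is at most $1+\sqrt K$ times the optimal expected cost under complete information, up to $o(n)$. The worst-case factor is $1+\Theta(\sqrt K)$ uniformly in $K>0$. It equals $1+(\kappa+o(1))\sqrt K$ as $K\to0$, with an explicit $\kappa\approx0.488$, and lies between $0.62\sqrt K$ and $0.86\sqrt K$ for large $K$. The main tool is an asymptotic convex-order bound for the effect of one rescue decision on a slightly perturbed complete information problem.

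*Keywords:* default contagion, configuration model, partial information, prophet inequality, convex order.

# Part 1. Introduction

## 1. Introduction

A regulator usually knows the size and capital of each bank much better than it knows who owes whom. Xu (2017) studies a model of this situation. Degrees and equity levels are public, loans are matched at random, and a loan becomes visible when its creditor writes it off. The regulator then decides whether to replace the lost unit of equity, trading interventions against defaults.

The model raises a question that is not treated there: **what does the missing information cost?**

An informed regulator knows how many further losses a bank will suffer and how much damage its default would do. It can also coordinate rescues so that one makes another cheaper. These advantages can compound over the generations of a cascade, of which there may be arbitrarily many, and they might grow with the degrees. So even for a fixed intervention cost $K$, it is not evident that the ratio of the two optimal costs is bounded. We show that on large sparse networks it is at most $1+\sqrt K$, up to an additive $o(n)$ in the costs.

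We solve neither optimization problem. Instead, the uninformed regulator uses the expected remaining cost of an informed regulator as a potential. The difficulty is that the informed optimum is a global combinatorial minimum, so the costs of different hidden links need not be independent. We show that, after a negligible perturbation, independent costs are asymptotically the worst case.

## 2. Relations to previous literature

Amini, Cont and Minca (2016) analyze the uncontrolled cascade. Control with progressively revealed links is due to Amini, Minca and Sulem (2015, 2017), and Minca and Sulem (2014) treat equity infusions under complete information. Xu (2017) derives asymptotic threshold policies for heterogeneous degrees and equities. Amini, Cao and Sulem (2021) prove limit theorems and apply them to targeted interventions under partial information.

Several works concern the usefulness of network data. Jackson and Pernoud (2020) show by example that balance sheets do not identify the best bailout, and Ramírez (2019) studies costly transparency. In dense block models of cross-holdings, Dasaratha, Venkatesh and Vohra (2024) show that bailouts based on endowments and blocks are asymptotically optimal. Brown and Patange (2020) compare informed and uninformed interventions in network games on random graphs. We know of no earlier bound on the ratio of the two optimal costs in the present model that is uniform in the degrees and equities.

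Our main result is a prophet inequality in the tradition of Krengel and Sucheston (1977). The proof borrows three ideas.

- An offline value can serve as an approximate solution of the Bellman equation, as in Vera, Banerjee and Gurvich (2021).
- Convexity in a small perturbation makes derivatives concentrate, as in Ghirlanda and Guerra (1998).
- This concentration can be obtained at a contact point, without averaging over the perturbation, as in Mourrat (2020).

We prove what we need of each.

## 3. Contributions

For uniformly integrable degrees and up to $o(n)$ terms, we obtain three results.

1. Partial information raises the optimal expected cost by a factor of at most $1+\sqrt K$ (Theorem 8.1). No condition on the equities or on the stability of a fixed point is needed.
2. The term $\sqrt K$ has the right order for every $K$. We find its exact coefficient as $K\to0$, and its coefficient within a factor $1.37$ as $K\to\infty$ (Theorem 8.2).
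3. Suppose an informed regulator incurs on average $\delta n$ defaults and $\iota n$ interventions. Then an uninformed one can incur nearly as few defaults with $O(\iota+\sqrt{\delta\iota})\,n$ interventions (Theorem 8.3).

Part 2 describes the model. Part 3 builds the potential, states the main results and proves the upper bounds. Part 4 constructs the networks that give the lower bounds.

# Part 2. Model Description and Dynamics

## 4. Basic setup

### 4.1. Initial condition

Bank $v\in[n]$ has a *type* $(i_v,j_v,c_v)\in\mathbb N_0^3$, consisting of its in degree, out degree and initial equity. Let $m=\sum_v i_v=\sum_v j_v$. The $m$ out half links are matched uniformly at random with the $m$ in half links. A link from $u$ to $v$ means that $u$ owes $v$ one unit. The initial default set is $\mathcal D_0=\{v:c_v=0\}$.

### 4.2. Dynamics

At each step one hidden out link of a defaulted bank, chosen by independent exponential clocks, is revealed. We say that its creditor is *hit*. If the creditor has not defaulted, the regulator may intervene, which leaves its equity unchanged. Otherwise its equity falls by one, and it defaults on reaching zero. The process ends when the defaulted banks have no hidden out links.

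A *policy* uses only the types and the history. Given the history, the unrevealed half links are matched uniformly. Hence, under any policy, the in half links are hit along an initial segment of a uniformly random ordering.

Let $IT_n$ be the number of interventions and $D_n$ the number of defaults outside $\mathcal D_0$. For $K>0$ define
$$V_n^{\rm part}=\min_{\text{policies}}\mathbb E\,[D_n+K\,IT_n].$$
The value of problem (SCP) in Xu (2017) is $(V_n^{\rm part}+|\mathcal D_0|)/n$.

### 4.3. Complete information

Let $h_v(B)$ be the number of links from a set $B$ of banks to $v$.

**Lemma 4.1.** *The least cost for a regulator who knows the matching is*
$$\mathrm{OPT}_n=\min_{B\supseteq\mathcal D_0}\Big\{|B\setminus\mathcal D_0|+K\sum_{v\notin B}\big(h_v(B)-c_v+1\big)^+\Big\}.\tag{4.1}$$

*Proof.* If the final default set is $B$, each survivor $v$ has received at least $(h_v(B)-c_v+1)^+$ interventions. Conversely, given $B$, intervene exactly when a bank outside $B$ would otherwise default. Defaults then stay inside $B$, and the cost is at most the expression in braces. ∎

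We write $V_n^{\rm full}=\mathbb E\,\mathrm{OPT}_n$.

# Part 3. The Asymptotic Comparison

## 5. Assumptions and definitions

We consider type sequences indexed by an infinite set of sizes $n$, with $K$ fixed.

**Assumption 1.** The degrees are uniformly integrable:
$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_v(i_v+j_v)\mathbf 1_{\{i_v+j_v>M\}}=0.$$

This gives $m=O(n)$, and it follows from the second moment condition of Xu (2017).

**Definition 5.1.** The *price of partial information* $\rho(K)$ is the infimum of the constants $A$ such that $V_n^{\rm part}\le A\,V_n^{\rm full}+o(n)$ for every sequence satisfying Assumption 1.

From now on $s=1/K$, so that in units of $K$ an intervention costs $1$ and a default costs $s$. We write $N_a,N_b'$ for independent Poisson variables with means $a,b$.

### 5.1. Weighted systems

A *system* consists of *open banks*, *sources* and *sinks*. An open bank $v$ has an integer *slack* $\sigma_v\ge0$ and in and out half links of weight $1$. A source is an unattached out half link and a sink is an unattached in half link, each with a weight in $[0,1]$. The out half links are matched bijectively with the in half links. The weight of a link is the product of the weights of its halves.

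A *plan* is a set $B$ of open banks together with a set $R$ of links, which are *cut*. A link is *live* if it is not cut and starts at a source or in $B$. A plan is *feasible* if no live link ends at a sink and each open bank $v\notin B$ receives at most $\sigma_v$ live links. Its cost is $s|B|$ plus the total weight of $R$. The *value* $f$ of the system is the least cost of a feasible plan.

For a source or sink $e$, the cost of a plan is affine in the weight of $e$, with a coefficient in $[0,1]$. Let $\gamma_e$ be the average of this coefficient over all optimal plans.

**Lemma 5.1.** *The value is nondecreasing and 1-Lipschitz in each weight. It is jointly concave in the source weights, with supergradient $(\gamma_e)$, and likewise in the sink weights. Exchanging the ends of two links changes it by at most $2$.*

*Proof.* Feasibility does not depend on the weights. So, with the weights on one side fixed, $f$ is a minimum of finitely many affine functions with coefficients in $[0,1]$. After an exchange, cutting the two new links restores feasibility. ∎

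### 5.2. The potential

Our policies decide about each bank once, when it is first hit with one unit of equity left. The bank then either defaults or is *guaranteed*, meaning that it receives an intervention at this and every later hit. A bank that is neither defaulted nor guaranteed is open, and its slack is its remaining equity minus one. The *state* $\omega$ records these statuses, the slacks and the unrevealed half links.

Fix $A\ge1$ and an integer $q\ge2$, and let $L=\lceil n^{3/4}\rceil$. We attach a random system to each state. Open banks keep their slacks and unrevealed half links. The other unrevealed half links are converted as follows.

| Owner | Out half links | In half links |
|---|---|---|
| defaulted bank | sources of weight $1$ | sinks of weight $0$ |
| guaranteed bank $v$ | sources of weight $0$ | sinks of weight $\xi_v$ |

Here the $\xi_v$ are independent Bernoulli variables with mean $1/A$.

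We also add a *reservoir* of $L$ sources and $L$ sinks, with independent uniform labels in $\{0,\dots,q-1\}$. A reservoir source with label $k$ has weight $t_k^+$, and a reservoir sink with label $k$ has weight $t_k^-$. We set $t_0^\pm=0$, and $t=(t_k^\pm)_{1\le k<q}\in[0,1]^{2(q-1)}$ is a parameter. All half links of the system are matched uniformly.

Let $G(\omega,t)$ be the expected value of this system over the matching, the labels and the $\xi_v$. The *potential* is
$$\Psi(\omega)=\min_t\Big\{G(\omega,t)+3L\sum_{k,\pm}\big(t_k^\pm-k/q\big)^2\Big\}\ge0.\tag{5.1}$$
The reservoir and the $\xi_v$ serve only to define this function. They play no part in the contagion process.

## 6. Dynamics of the expected value

Fix $\omega$, $t$ and an unrevealed out half link $x$ of a defaulted bank. For each in half link $z$ of the system, let $G_z$ be the expected value given that $x$ is matched to $z$. Then $G(\omega,t)$ is the average of the $G_z$. Exchanging $z$ and $z'$ and using Lemma 5.1 gives
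$$|G_z-G_{z'}|\le2.\tag{6.1}$$

Suppose $z$ belongs to an open bank $v$ of slack $0$. Delete $x$, $z$ and $v$, turning the out half links of $v$ into sources and its other in half links into sinks. Call these sources and sinks *marked*.

For a vector $w$ of weights on the marked half links, let $f(w)$ be the value of this system. We use the same uniform matching, labels and Bernoulli variables for all $w$. Write $f_{\alpha\beta}$ for $f(w)$ when all marked sources have weight $\alpha$ and all marked sinks have weight $\beta$. Put
$$a=\mathbb E[f_{10}-f_{00}]\ge0,\qquad b=\mathbb E[f_{01}-f_{00}]\ge0.\tag{6.2}$$

**Lemma 6.1.** *Suppose the link $(x,z)$ is revealed, where $z$ belongs to bank $v$. Let $\omega'$ be the next state.*

1. *If $v$ has defaulted, or is open with positive slack, then $G(\omega',t)\le G_z$.*
2. *If $v$ is guaranteed, then $G(\omega',t)+1/A=G_z$.*
3. *If $v$ is open with slack $0$, then $G_z=\mathbb E\min(s+f_{10},\,1+f_{01})$. Moreover $G(\omega',t)$ equals $\mathbb Ef_{00}+a$ if $v$ now defaults, and $\mathbb Ef_{00}+b/A$ if it is now guaranteed.*

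*Proof.* If $v$ has defaulted or is guaranteed, the link joins a source to a sink and must be cut. Its weight is $0$ or $\xi_v$, respectively.

Let $v$ be open with positive slack. Take an optimal plan, delete the link and lower the slack by one. The plan stays feasible unless the link was cut and $v\notin B$ has exactly $\sigma_v$ live in links. In that case cut one of those instead. This costs no more, because $(x,z)$ had weight $1$.

Let $v$ have slack $0$. If $v\in B$, its out half links act as sources of weight $1$ and its in links are unconstrained, so the best cost is $s+f_{10}$. If $v\notin B$, the link $(x,z)$ must be cut, no other in link of $v$ may be live, and its out links are never live. The best cost is then $1+f_{01}$. The formulas for $G(\omega',t)$ follow from the table in Section 5.2. ∎

## 7. Reduction to a Poisson inequality

The next proposition is the main step. It bounds the uncertainty about a rescue decision in terms of the two means $a$ and $b$ alone.

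**Proposition 7.1.** *Under Assumption 1, fix $M$, $q$ and $A$. Let $t$ be a minimizer in (5.1) for the state $\omega$. Consider case 3 of Lemma 6.1 with $i_v+j_v\le M$. For every convex 1-Lipschitz $h:\mathbb R\to\mathbb R$,*
$$\mathbb E\,h(f_{10}-f_{01})\le\mathbb E\,h(N_a-N_b')+\frac{8M}q+o(1).$$
*The $o(1)$ term, as $n\to\infty$, is uniform in $\omega,x,z$ and $h$.*

It reduces the construction of a policy to an inequality about Poisson variables.

**Proposition 7.2.** *Let $A\ge1$ and $\theta\in[0,1]$ satisfy*
$$\mathbb E\min(s+N_a,\,1+N_b')\ \ge\ \min\Big(\theta s+a,\ \frac{1+b}A\Big)\qquad\text{for all }a,b\ge0.\tag{P}$$
*Under Assumption 1 there are policies with*
$$\mathbb E\Big[\theta D_n+\frac KA\,IT_n\Big]\le V_n^{\rm full}+o(n).$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
$$\kappa=\max_{z\in\mathbb R}\frac{\varphi(z)}{\sqrt{1-\Phi(z)^2}}\approx0.488.$$

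**Lemma 7.3.** *Condition (P) holds with $\theta=1/A$ in each of the following cases.*

1. *$A=1+\sqrt K$, for every $K>0$.*
2. *$A=1+\kappa'\sqrt K$ with fixed $\kappa'>\kappa$, for all sufficiently small $K$.*
3. *$A=\kappa'\sqrt K$ with fixed $\kappa'>\sqrt{2/e}$, for all sufficiently large $K$.*

The proofs are in Section 9.

## 8. Main results

### 8.1. The price of partial information

**Theorem 8.1.** *Under Assumption 1, for every $K>0$ and arbitrary initial equities,*
$$V_n^{\rm full}\le V_n^{\rm part}\le(1+\sqrt K)\,V_n^{\rm full}+o(n).$$

**Theorem 8.2.**

1. *There is an absolute constant $c>0$ such that $1+c\sqrt K\le\rho(K)\le1+\sqrt K$ for all $K>0$.*
2. *As $K\to0$, $\ \rho(K)=1+(\kappa+o(1))\sqrt K$.*
3. *As $K\to\infty$, $\ \sqrt{\pi/8}\le\rho(K)/\sqrt K\le\sqrt{2/e}+o(1)$.*

### 8.2. Defaults and interventions separately

**Theorem 8.3.** *Under Assumption 1, suppose a regulator with complete information can achieve $\mathbb ED_n\le\delta n+o(n)$ and $\mathbb E\,IT_n\le\iota n+o(n)$, where $\delta,\iota>0$. Then for each $\varepsilon\in(0,1)$ there are policies under partial information with*
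$$\mathbb ED_n\le\frac{1+\varepsilon}{1-\varepsilon}\,\delta n+o(n),\qquad \mathbb E\,IT_n\le\Big(1+\frac1\varepsilon\Big)\big(\iota+\sqrt{\delta\iota}\big)n+o(n).$$

### 8.3. Discussion

Any partial disclosure of exposures gives a cost between $V_n^{\rm full}$ and $V_n^{\rm part}$. Theorem 8.1 therefore bounds the value of every such disclosure in this model.

The square root for large $K$ has a simple interpretation. One dangerous out link hardly justifies rescuing a bank, since the same loss can be absorbed one step later at the same price. Foresight pays when there are two. If their mean number $a$ is small, the expected gain is of order $Ka^2$, which is comparable to the cost of a default when $a\asymp K^{-1/2}$.

Theorems 8.1 and 8.2 remain true if the initial defaults are counted, as in Xu's objective. Adding $|\mathcal D_0|$ to both costs preserves the upper bounds. In the examples of Part 4, merging the initial defaults into large groups of fixed size makes their number arbitrarily small relative to the costs and changes nothing else.

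## 9. Proofs

### 9.1. Proof of Proposition 7.1

Implied constants may depend on $M$, $q$ and $\sup_n m/n$.

**Step 1: the minimizer.** The function $G(\omega,\cdot)$ is $(L/q)$-Lipschitz in each coordinate. Resetting one coordinate of $t$ to $k/q$ therefore shows that $|t_k^\pm-k/q|\le1/(3q)$. With $t_q^\pm=1$, the points $t_0^\pm<\dots<t_q^\pm$ partition $[0,1]$ with mesh at most $2/q$.

Let $\eta=n^{-1/8}$ and let $\mathbf e$ be a coordinate vector. For large $n$, both $t\pm\eta\mathbf e$ lie in the cube. Comparing them with $t$ in (5.1) and adding gives
$$2G(\omega,t)-G(\omega,t+\eta\mathbf e)-G(\omega,t-\eta\mathbf e)\le6L\eta^2.\tag{9.1}$$

For any reservoir parameter $t'$, both $f(w)$ and $\min(s+f_{10},1+f_{01})$ lie in $[f_{00},f_{00}+M+1]$. By Lemma 6.1 and (6.1), the value $f(w)$ computed at $t'$ satisfies
$$|\mathbb Ef(w)-G(\omega,t')|\le M+3\qquad\text{for every }w.\tag{9.2}$$

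**Step 2: concentration of slopes.** Fix a marked half link $e$ and the weights of the other marked half links. We take $e$ to be a source and write $t_k=t_k^+$. The argument for a sink is identical.

Temporarily give $e$ an independent uniform label and the corresponding weight. Let $\mathcal R$ consist of $e$ and the $L$ reservoir sources. For $1\le k<q$, let $S_k$ be the sum of $\gamma_l$ over the $l\in\mathcal R$ with label $k$. Let $S_0$ be the number of $l\in\mathcal R$ with label $0$. We claim that
$$\mathbb E|S_k-\mathbb ES_k|=o(L),\qquad0\le k<q.\tag{9.3}$$

This is clear for the binomial variable $S_0$. For $k\ge1$, let $F(u)$ be the value when all members of $\mathcal R$ with label $k$ have weight $t_k+u$. By Lemma 5.1,
$$\frac{F(\eta)-F(0)}\eta\le S_k\le\frac{F(0)-F(-\eta)}\eta.$$
An exchange of two links changes $F(u)$ by at most $2$, a label by at most $1$, and the Bernoulli variable of a bank by at most its in degree. We only use states in which every guaranteed bank has total degree at most $M$, since the policy of Section 9.2 reaches no others. The proposition and its uniformity are asserted for these states. Fact A.1 then gives $\operatorname{Var}F(u)=O(n)$.

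Let $\mathbf e$ be the direction of $t_k$. By (9.2), $\mathbb E|F(u)-G(\omega,t+u\mathbf e)|=O(\sqrt n)$ for $u\in\{0,\pm\eta\}$. By (9.1), $S_k$ is therefore within $O(\sqrt n/\eta)$, in mean, of a deterministic interval of length at most $6L\eta$. Both quantities are $O(n^{5/8})=o(L)$, which proves (9.3).

**Step 3: a slope is nearly independent of a difference of values.** Take two weight vectors $w,\tilde w$. Let $g(\alpha)$ and $\tilde g(\alpha)$ be $f(w)$ and $f(\tilde w)$ with the weight of $e$ replaced by $\alpha$. Let $\gamma(\alpha)$ be $\gamma_e$ in the first system, and put
$$r(\alpha)=\mathbb E\gamma(\alpha),\qquad U=g(0)-\tilde g(0).$$
By concavity, $\gamma$ and $r$ are nonincreasing, and $g'=\gamma$ except at finitely many points. We claim that for $1\le k<q$, uniformly over measurable $\psi$ with $|\psi|\le1$,
$$\mathbb E\big[\psi\big(g(t_k)-\tilde g(t_k)\big)\gamma(t_k)\big]=r(t_k)\,\mathbb E\psi(U)+o(1).\tag{9.4}$$

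Give $e$ the same random label in both systems, and let $Z$ be the difference of their values. Permuting the members of $\mathcal R$, together with their labels and partners, preserves the joint law. It also leaves $Z$ unchanged and permutes the $\gamma_l$. Conditioning on the label of $e$, we find that the left side of (9.4) equals
$$q\,\mathbb E\big[\psi(Z)\gamma_e\mathbf 1_{\{e\text{ has label }k\}}\big]=\frac q{L+1}\mathbb E[\psi(Z)S_k].$$
The case $\psi=1$ gives $r(t_k)=q\,\mathbb ES_k/(L+1)$. By (9.3), the last display is thus $r(t_k)\mathbb E\psi(Z)+o(1)$. In the same way,
$$\mathbb E\psi(U)=\frac q{L+1}\mathbb E[\psi(Z)S_0]=\mathbb E\psi(Z)+o(1).$$
This proves (9.4).

**Step 4: one half link.** Let $h'$ be the right derivative of $h$, which is nondecreasing with $|h'|\le1$. Then
$$h\big(g(1)-\tilde g(0)\big)-h(U)=\int_0^1h'\big(g(\alpha)-\tilde g(0)\big)\gamma(\alpha)\,d\alpha.$$
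Let $\alpha\in[t_k,t_{k+1}]$ with $k\ge1$. The Lipschitz bounds $g(\alpha)\le g(t_k)+\alpha-t_k$ and $\tilde g(0)\ge\tilde g(t_k)-t_k$ show that the integrand is at most
$$h'\big(g(t_k)-\tilde g(t_k)+\alpha\big)\gamma(t_k)+\gamma(t_k)-\gamma(t_{k+1}).$$
By (9.4), its expectation is at most
$$r(\alpha)\,\mathbb Eh'(U+\alpha)+2\big(r(t_k)-r(t_{k+1})\big)+o(1).$$
The middle terms integrate to at most $4/q$ in total. The interval $[0,t_1]$ contributes an error of at most $4/q$. Hence
$$\mathbb Eh\big(g(1)-\tilde g(0)\big)\le\mathbb Eh(U)+\int_0^1r(\alpha)\,\mathbb Eh'(U+\alpha)\,d\alpha+\frac8q+o(1).$$

Put $p=\int_0^1r=\mathbb E[g(1)-g(0)]$. The first factor in the integral is nonincreasing and the second is nondecreasing. By Chebyshev's integral inequality, the integral is at most $p\,\mathbb E[h(U+1)-h(U)]$. Convexity gives $h(u+l)\ge h(u)+l\,(h(u+1)-h(u))$ for integers $l\ge0$. So, with $N_p$ independent of $U$,
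$$\mathbb Eh\big(g(1)-\tilde g(0)\big)\le\mathbb Eh(U+N_p)+\frac8q+o(1).\tag{9.5}$$

**Step 5: iteration.** Start from $f_{10}-f_{01}$. Each marked source has weight $1$ in the first system and $0$ in the second. By (9.5) we may lower its weight to $0$ if we replace $h$ by $u\mapsto\mathbb Eh(u+N_p)$, which is again convex and 1-Lipschitz. Do this for each marked source in turn. The means $p$ telescope to $a$.

Then treat the marked sinks in the same way, with the two systems interchanged and the test function reflected. Their means telescope to $b$. After at most $M$ steps the two systems coincide, which proves the proposition. ∎

### 9.2. Proof of Proposition 7.2

Fix $M\ge1$ and $q$. Charge $\theta s$ for each default and $1/A$ for each intervention. Before each step, choose a minimizer $t$ in (5.1) for the current state. When an open bank $v$ of slack $0$ is hit, guarantee it if
$$i_v+j_v\le M\quad\text{and}\quad\frac{1+b}A<\theta s+a,$$
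with $a,b$ from (6.2). Otherwise let it default.

We show that every step satisfies
$$\text{charge}+G(\omega',t)\le G_z+\text{error}.\tag{9.6}$$
In cases 1 and 2 of Lemma 6.1 there is no error. In case 3 with $i_v+j_v>M$, the left side is at most $s+j_v+\mathbb Ef_{00}$, so the error is at most $s+j_v$.

In case 3 with $i_v+j_v\le M$, apply Proposition 7.1 to $h(u)=(s-1+u)^+$:
$$\begin{aligned}G_z&=\mathbb Ef_{00}+s+a-\mathbb Eh(f_{10}-f_{01})\\&\ge\mathbb Ef_{00}+\mathbb E\min(s+N_a,1+N_b')-8M/q-o(1).\end{aligned}$$
By (P), Lemma 6.1 and the decision rule, (9.6) holds with error $8M/q+o(1)$.

Case 3 occurs at most once per bank. The errors therefore sum to at most
$$\mathcal E=\frac{8Mn}q+(1+s)\sum_v(i_v+j_v)\mathbf 1_{\{i_v+j_v>M\}}+o(n).$$

After $k$ steps, $z$ is uniform among the $m-k$ in half links outside the reservoir. By (6.1), the mean of $G_z$ is at most $G(\omega,t)+2L/(m-k+L)$. The current $t$ is also admissible in (5.1) for $\omega'$, with the same penalty. Thus
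$$\mathbb E\big[\text{charge}-\text{error}+\Psi(\omega')\mid\text{history}\big]\le\Psi(\omega)+\frac{2L}{m-k+L}.$$
Summing over the steps and using $\Psi\ge0$, we obtain for the initial state $\omega_0$
$$\mathbb E[\theta sD_n+IT_n/A]\le\Psi(\omega_0)+2L\ln(1+m/L)+\mathcal E.$$

Without its reservoir, the system of $\omega_0$ has value $s\,\mathrm{OPT}_n$. Add the reservoir one source and one sink at a time. Match the new sink to a uniform out half link, possibly the new source, and give any displaced partner to the new source. This keeps the matching uniform. It raises the value by at most $2$, since the new links can be cut. Taking $t_k^\pm=k/q$ gives $\Psi(\omega_0)\le sV_n^{\rm full}+2L$.

Multiply by $K$. Let $n\to\infty$, then $q\to\infty$, then $M\to\infty$, and take a diagonal sequence of policies. ∎

### 9.3. Proof of Lemma 7.3

Put $Z=N_a-N_b'$ and $\ell=\mathbb E(s-1+Z)^+$. The left side of (P) is $\mu(a,b)=s+a-\ell$. It suffices to prove
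$$\ell\le s(1-1/A)\qquad\text{whenever }1+b=s+Aa,\tag{9.7}$$
which is (P) on this line. Indeed, both $\ell$ and $\mu$ increase with $a$, and there are three cases.

- If $s+Aa\le1+b$, raise $a$ to the line and use the monotonicity of $\ell$.
- If $s\le1+b<s+Aa$, lower $a$ to the line and use the monotonicity of $\mu$.
- If $1+b<s$, use $\mu(a,b)\ge\mu(0,b)$. The function $\mu(0,\cdot)$ is concave and is at least $(1+b)/A$ at $b=0$ and at $b=s-1$.

On the line, $\mathbb EA^Z=e^{(1-s)(1-1/A)}$. Exponential tilting gives
$$\ell=e^{(1-s)(1-1/A)}\,\mathbb E\big[(s-1+\tilde Z)^+A^{-\tilde Z}\big],\qquad\tilde Z=N_{Aa}-N'_{b/A}.\tag{9.8}$$
A Poisson variable equals $l\ge1$ with probability at most $l^le^{-l}/l!$, and this bound decreases in $l$. Conditioning on $N'_{b/A}$ gives
$$\mathbb P(\tilde Z=1)\le1/e,\qquad\mathbb P(\tilde Z=k)\le2/e^2<\frac3{4e}\quad(k\ge2).\tag{9.9}$$

**Case 1.** Let $u=\sqrt s$, so that $A=1+1/u$. By (9.8) we must show
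$$\mathbb EH(\tilde Z)\le e^{u-1},\qquad H(k)=\frac{1+u}{u^2}(u^2-1+k)^+A^{-k}.$$
The sequence $H$ is log-concave, hence unimodal, and
$$H(1)=u,\qquad H(2)=u+\frac{1-u^2}{(1+u)^2},\qquad H(3)=u+\frac{u(1-2u)}{(1+u)^2},\qquad H(4)\le u.$$

*Suppose $u\le1$.* Then $H$ vanishes for $k\le0$ and decreases for $k\ge2$. If $u\le1/2$, only $k=2,3$ can have $H(k)>u$. If $u\ge1/2$, then $H(\tilde Z)\le H(3)\le u$ on $\{\tilde Z\ne1,2\}$, an event of probability at least $1-1/e-2/e^2>3/(4e)$. In both situations (9.9) gives
$$(1+u)^2\big(\mathbb EH(\tilde Z)-u\big)\le\frac3{4e}(1+u-3u^2)\le\frac{(1-u^2)^2}e.$$
The last step follows from the identity
$$4(1-u^2)^2-3(1+u-3u^2)=(2u-1)^2(u^2+u+1).$$
Finally $u+(1-u)^2/e\le e^{u-1}$, because $(e^{-y}-1+y)/y^2$ decreases to $1/e$ on $(0,1]$.

*Suppose $1\le u\le3/2$.* Then $H(2)\le H(1)$. Also $H(0)\le H(1)$, since $u^2\le u+1$. So $\max H=u\le e^{u-1}$.

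*Suppose $u\ge3/2$.* Put $y=1/u\le2/3$. In (9.8), use $\sup_{x\ge0}xA^{-x}=1/(e\ln A)$ and
$$\frac{2y}{2+y}\le\ln A\le\frac12\Big(y+\frac y{1+y}\Big).$$
This gives $\ell\le e^{-(1+y)/2}(1+y/2)/y$. The right side of (9.7) is $1/(y(1+y))$, so we need $(1+y)(1+y/2)e^{-(1+y)/2}\le1$. This expression increases on $[0,2/3]$, and at $2/3$ it equals $\frac{20}9e^{-5/6}<1$.

**Case 2.** Suppose (9.7) fails along a sequence with $s\to\infty$ and $a/s\to x\in[0,\infty]$. Its right side is $(\kappa'+o(1))\sqrt s$. The variable $Y=s-1+Z$ has mean $-\kappa'a/\sqrt s$ and variance $a+b$.

If $x<\infty$, put $z=\kappa'x/\sqrt{1+2x}$ and $P=1-\Phi(z)$. The central limit theorem and the bounded second moments of $Y/\sqrt s$ give
$$\ell/\sqrt s\to\sqrt{1+2x}\,\varphi(z)-\kappa'xP.$$
We have $\varphi(z)\le\kappa\sqrt{P(2-P)}$ and
$$(1+xP)^2-(1+2x)P(2-P)=(1-P-xP)^2\ge0.\tag{9.10}$$
So the limit is at most $\kappa(1+xP)-\kappa'xP\le\kappa$, a contradiction.

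If $x=\infty$, put $\lambda=\sqrt A$. Then
$$\ln\mathbb E\lambda^Y=-a(\lambda-1)^2+(s-1)(\ln\lambda-1+1/\lambda)\le(\lambda-1)^2(s/2-a)\to-\infty.$$
Hence $\ell\le\mathbb E\lambda^Y/(e\ln\lambda)=o(\sqrt s)$, again a contradiction.

**Case 3.** Here $s=\kappa'^2/A^2$. In (9.8), the values $\tilde Z\ne2$ contribute $O(A^{-3})$ in total. By (9.9), $\ell\le(2/e+o(1))A^{-2}$, which gives (9.7) for large $K$. ∎

### 9.4. Proofs of the theorems

Theorem 8.1 and the upper bounds in Theorem 8.2 follow from Lemma 4.1, Proposition 7.2 and Lemma 7.3. The lower bounds in parts 2 and 3 of Theorem 8.2 are Propositions 11.1 and 10.1 below. Together with Proposition 12.1, they give the lower bound in part 1.

For Theorem 8.3, choose
$$K=\varepsilon\delta/\iota,\qquad A=1+\sqrt{K/\varepsilon}=1+\sqrt{\delta/\iota}.$$
Apply Jensen's inequality, and then Lemma 7.3(1) with $\varepsilon s$ in place of $s$:
$$\mathbb E\min(s+N_a,1+N_b')\ge\mathbb E\min\big(\varepsilon s+N_{a+(1-\varepsilon)s},1+N_b'\big)\ge\min\Big((1-\varepsilon)s+a,\frac{1+b}A\Big).$$
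So (P) holds with $\theta=1-\varepsilon$. Since $V_n^{\rm full}\le(1+\varepsilon)\delta n+o(n)$, Proposition 7.2 yields policies with
$$(1-\varepsilon)\,\mathbb ED_n+\frac KA\,\mathbb E\,IT_n\le(1+\varepsilon)\delta n+o(n).$$
Both terms on the left are nonnegative, and the two bounds follow. ∎

# Part 4. Extremal Networks

In each example $\nu\to\infty$ and $n=\Theta(\nu)$. The degrees are bounded once the other parameters are fixed, so Assumption 1 holds.

## 10. Expensive interventions

**Proposition 10.1.** *For every $K>0$, $\ \rho(K)\ge\sqrt{\pi K/8}$.*

*Proof.* Fix integers $j\ge2$ and $r\ge K$. Take $r\nu$ vulnerable banks of type $(1,j,1)$ and $\nu$ initial defaults of type $(j+r(j-1),j,0)$. The vulnerable banks own a fraction $p=r/(j(1+r))$ of the in half links, and $K(1-pj)\le1$.

Uniformly in $k$, the first $k$ steps hit $pk+o(\nu)$ vulnerable banks, with the error understood in mean. The process lasts $j\nu+jD_n$ steps. Each vulnerable bank that is hit either defaults or receives an intervention. Under any policy, therefore,
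$$D_n+K\,IT_n\ge Kpj\nu+\big(1-K(1-pj)\big)D_n-o(\nu)\ge Kpj\nu-o(\nu).$$

Each of the $j\nu$ links leaving $\mathcal D_0$ leads to a possibly empty tree of vulnerable banks. These trees are disjoint, because the in degrees are $1$. An informed regulator can either rescue the root of a tree or let the whole tree default. Exploring at most $\lceil K\rceil$ banks of a tree shows that
$$V_n^{\rm full}\le pj\nu\,\mathbb E\min(K,T)+o(\nu),$$
where $T$ is the total progeny of a branching process with $\mathrm{Bin}(j,p)$ offspring.

Since $p\le1/j$, letting $j\to\infty$ gives $\rho(K)\ge K/\mathbb E\min(K,T_*)$, where $T_*$ is the total progeny for Poisson$(1)$ offspring. By Borel's formula and Stirling's bound,
$$\mathbb P(T_*=k)=\frac{e^{-k}k^{k-1}}{k!}\le\frac{k^{-3/2}}{\sqrt{2\pi}}.$$
Hence
$$\mathbb E\min(K,T_*)\le\frac1{\sqrt{2\pi}}\int_0^\infty\min(K,x)\,x^{-3/2}dx=\sqrt{8K/\pi}.\qquad∎$$

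## 11. Cheap interventions

**Proposition 11.1.** *As $K\to0$, $\ \rho(K)\ge1+(\kappa-o(1))\sqrt K$.*

*Proof.* Assume $s\ge1$ and measure costs in units of $K$. Fix an integer $a\ge1$, put $b=s+a$, and fix an integer $d>4b$. Let $y=b/d$ and $\eta=a/d$. Let $X\sim\mathrm{Bin}(d,\eta)$ and $X'\sim\mathrm{Bin}(d,y)$ be independent. Fix an event $\mathcal S$ determined by $(X,X')$, and put $\beta=\mathbb E[X;\mathcal S^c]$.

The network has $m=\Lambda\nu$ links. Up to rounding, it consists of the following banks.

- There are $\nu$ *main banks* of type $(d,d,1)$.
- There are $ym$ initial defaults of type $(0,1,0)$.
- Identical *hubs* have in degree $d_2$ and equity $\lceil d_2(y+\beta/(\eta\Lambda))\rceil$. Together they own $\eta m$ in half links and $m/2$ out half links.
- There are $a\nu$ *bystanders* of type $(d_1,0,\lceil(y+1/8)d_1\rceil)$.
- Invulnerable banks of types $(1,0,2)$ and $(0,1,1)$ own the remaining half links.

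We let $\nu,d_2,\Lambda,d_1$ tend to infinity in that order. In this proof, $o(\nu)$ denotes a term whose mean absolute value, divided by $\nu$, vanishes in this iterated limit.

*Complete information.* For a main bank $v$, let $X_v$ count its links into hubs and $X_v'$ its links from $\mathcal D_0$. The empirical law of these pairs converges to that of $(X,X')$. In (4.1), let $B$ consist of $\mathcal D_0$ and the main banks for which $\mathcal S$ fails.

Links between main banks number $O(d^2\nu/\Lambda)=o(\nu)$ on average. The bystanders cost $o(\nu)$ by a binomial tail bound, since $\mathcal D_0$ and the main banks own a fraction $y+d/\Lambda$ of the out half links.

The number of links from $B$ into hubs, divided by $\nu$, tends to $y\eta\Lambda+\beta$ in probability. The set $B$ is unchanged by permuting the in half links of the hubs. So, given that number, $h_v(B)$ is hypergeometric for each hub $v$, with mean asymptotically within $1$ of its equity and variance at most $d_2$. The hubs therefore cost $O(m/\sqrt{d_2})=o(\nu)$. Altogether,
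$$sV_n^{\rm full}\le\nu\big(s\,\mathbb P(\mathcal S^c)+\mathbb E[X';\mathcal S]\big)+o(\nu).\tag{11.1}$$

*Partial information.* Suppose that $D'$ main banks and a fraction $\zeta$ of the hubs default. The process then lasts $ym+\zeta m/2+dD'$ steps. By Fact A.2, the surviving hubs need at least
$$(1-\zeta)\big(\zeta\eta m/2+aD'-\beta\nu\big)-o(\nu)$$
interventions. If $\zeta\le1/2$ and $\Lambda\ge4d$, this is at least $aD'-\beta\nu-o(\nu)$.

If $\zeta>1/2$, the process passes step $(y+1/4)m$. By then all but $o(\nu)$ bystanders have been hit at least as often as their equity, so they cost at least $a\nu-o(\nu)$. In either case the hubs and bystanders cost at least $aD'-\beta\nu-o(\nu)$. We may thus charge $s+a=b$ for each default of a main bank and subtract $\beta\nu$.

The first $ym$ steps always take place, and during them a main bank $v$ is hit $b$ times on average. Each hit before its default requires an intervention. If it defaults at step $k\le ym$, the conditional mean number of later hits in this period is at most $d(ym-k)/(m-k)\le b$. Therefore
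$$b\le\mathbb E[\text{interventions on }v]+(1+b)\,\mathbb P(v\text{ defaults}).$$
So each main bank is charged at least $b-1$ on average, and
$$sV_n^{\rm part}\ge\nu(b-1-\beta)-o(\nu)=\nu\big(s-1+\mathbb E[X;\mathcal S]\big)-o(\nu).\tag{11.2}$$

*Choice of parameters.* Combine (11.1) and (11.2) and let $d\to\infty$. With $X=N_a$ and $X'=N'_{s+a}$, we get
$$\rho(K)\ge1+\frac{\mathbb E[s+X-X';\mathcal S]-1}{s\,\mathbb P(\mathcal S^c)+\mathbb E[X';\mathcal S]}.$$
Let $z$ attain the maximum defining $\kappa$, and put $P=1-\Phi(z)$ and $x=(1-P)/P$. Take $a=\lceil xs\rceil$ and $\mathcal S=\{s+X-X'>z\sqrt{s+2a}\}$.

As $s\to\infty$, the numerator is asymptotic to $\varphi(z)\sqrt{s(1+2x)}$ and the denominator to $s(1+xP)$. For this $x$ the right side of (9.10) vanishes. The quotient is therefore $(\kappa+o(1))/\sqrt s$. ∎

## 12. Intermediate costs

**Proposition 12.1.** *For each integer $d\ge2$ there is $c_d>0$ such that $\rho(K)\ge1+c_d$ for all $K\in[2/d,d]$.*

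*Proof.* Take $\nu$ banks of each of four types: initial defaults $(d,d,0)$, main banks $(d,d,1)$, leaves $(1,0,1)$ and safe borrowers $(0,1,1)$. Fix a policy. Each of the first $\lfloor\nu/2\rfloor$ steps is, with conditional probability at least $1/5$, the first hit on some main bank $v$. Call this bank *mishandled* in either of two situations.

1. It is allowed to default, its other in links come from safe borrowers, and its out links all go to leaves.
2. It receives an intervention, its other in links come from $\mathcal D_0$, and its out links all go to $\mathcal D_0$.

At least $\nu/2-1$ half links of each required kind are still unrevealed. Whatever the decision, $v$ is thus mishandled with conditional probability bounded below in terms of $d$, for large $\nu$.

Let $B$ be the final default set. The policy pays for each bank at least that bank's term in (4.1). We now modify $B$.

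In situation 1, the policy pays at least $1+d\min(1,K)\ge1+K$ for $v$ and its leaves. Removing them from $B$ makes their terms sum to $K$. In situation 2, it pays at least $\min(dK,1+K)\ge1+2/d$ for $v$. Putting $v$ in $B$ makes its term $1$.

These changes concern disjoint sets of banks and affect no other term. Each saves at least $2/d$. Hence $V_n^{\rm part}-V_n^{\rm full}\ge2c_d\nu$ for some $c_d>0$, while $V_n^{\rm full}\le2\nu$. ∎

# Part 5. Summary

On a configuration model with unit loans and uniformly integrable degrees, ignorance of the network raises the optimal expected cost by a factor of at most $1+\sqrt K$, up to $o(n)$. The bound is achieved by policies that decide once about each bank and never abandon a rescue. Network data can save only a fraction $O(\sqrt K)$ of the cost when interventions are cheap. When they are expensive, it can save a factor of order $\sqrt K$, and nearly critical networks attain this order.

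The exact coefficient as $K\to\infty$ remains open. Because of the $o(n)$ term, the results say nothing about shocks of sublinear cost. We also make no claim that the potential can be computed efficiently.

# Appendix. Two standard facts

**Fact A.1 (bounded differences).** Let $F$ depend on a uniform bijection between two sets of size $N$ and on further independent variables. Suppose a transposition changes $F$ by at most $c$, and changing the $l$th further variable changes it by at most $c_l$. Then
$$\operatorname{Var}F\le c^2N+\sum_lc_l^2.$$
Indeed, reveal the pairs and then the variables one at a time. The resulting Doob martingale has increments bounded by $c$ and $c_l$.

**Fact A.2.** Fix $i$ of the $m$ objects in a uniformly random ordering, and let $l_k$ count those among the first $k$ places. There is an absolute constant $C$ such that
$$\limsup_{m\to\infty}\mathbb E\max_{k\le m}|l_k-ik/m|\le C\sqrt i.$$
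The rescaled positions converge to independent uniform variables, so this follows from the inequality of Dvoretzky, Kiefer and Wolfowitz (1956).
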